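\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HB}{\overline{\mathcal{H}}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}

\begin{document}

\title{A min-cut law for completing generic Hierarchical Tucker tensors - applications to missing sources and receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this work, we determine how much data is needed to complete a generic Hierarchical Tucker (HT) tensor when entire sources, receivers, fibers or slices are missing. For every dimension tree, all feasible ranks, and every combination of independent random losses of this kind, the critical sampling rates are given by minimum cuts in the tree. A sampling set that falls below one of the cut bounds determines no tensor of the given ranks. Conversely, exceeding each critical rate by a logarithmic factor, with a constant depending only on the order, determines a generic tensor with high probability. For real incoherent tensors, the same rates give local stability and local convergence of a Gauss-Newton method, up to logarithmic and coherence factors. When the format is a single matricization, they also give exact recovery by nuclear norm minimization. Finally, suppose that each receiver mode is paired with a source mode and that every receiver sees the full rank of each pair. We prove that an arbitrary receiver mask then determines the tensor exactly when it determines a generic complex tensor of rank one. This last result needs neither genericity nor incoherence of the tensor being recovered.
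\end{abstract}
\maketitle

\section{Introduction}
The theory of matrix completion shows that an incoherent low-rank matrix can be recovered from slightly more independent random entries than it has degrees of freedom \cite{CT,Gross}. Physical experiments rarely produce independent entries. A seismic frequency slice, for instance, is a tensor indexed by source coordinates $(x_{src},y_{src})$ and receiver coordinates $(x_{rec},y_{rec})$. An absent receiver is absent for all sources, and a source that is not fired is lost to all receivers. The sampling set is therefore a product
\[
\Omega=I_{src}\times I_{rec},\qquad I_{src}\subset[n_{src}]^2,\quad I_{rec}\subset[n_{rec}]^2 .
\]

Da Silva and Herrmann \cite{DH} completed such data from missing receivers by optimizing over Hierarchical Tucker (HT) tensors \cite{HK,Gra}. They found that the dimension tree matters a great deal, and they chose the tree that separates $(x_{src},x_{rec})$ from $(y_{src},y_{rec})$. They left recovery guarantees for the HT format as an open problem.

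For such sampling sets, it is not clear what a guarantee should say. Comparing the number of entries with the number of parameters gives the wrong answer. We will see two trees with equally many parameters, one of which needs about $n$ receivers of an $n\times n$ array while the other needs a fixed fraction of all $n^2$. In this work, we identify the quantity that replaces the parameter count. We prove that it governs the unique completion of generic tensors, for all trees, ranks and patterns of independent losses.

\subsection{Previous Work}
Most guarantees for tensor completion concern uniformly random entries. For tensor trains, Budzinskiy and Zamarashkin \cite{BZ} prove local convergence under incoherence of the interface matrices, and Cai, Li and Xia \cite{CLX} give an efficient algorithm whose sample size scales as the square root of the size of the tensor. Unique completion of generic tensors is studied by Ashraphijuo and Wang \cite{AW} for tensor trains and by Hamaguchi and Tanigawa \cite{HT} for fixed CP rank. The corresponding algebraic theory for matrices is developed in \cite{KTT}.

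For structured sampling, there are sufficient conditions attached to particular patterns. These include crosses \cite{OT,BGK}, regular patterns \cite{KFSA}, wedges \cite{LMSZ}, and fibers along one mode \cite{SDL,SD}. The closest work to ours is that of Sofi and De Lathauwer \cite{SD}, who recover a tensor train from fibers when the observed submatrices of full rank overlap sufficiently. In the seismic literature, nuclear norm methods are applied to the matricization above \cite{AKMRH}, and masks are designed by optimizing a spectral gap \cite{LKMH}. We are not aware of earlier matching upper and lower bounds that cover general trees and growing ranks, even when only receivers are missing.

\subsection{Contributions and Organization}
Let $v$ be a node of the tree whose core has $K_v$ entries, and let $Q$ be a set of modes. Let $c_v(Q)$ be the smallest product of edge dimensions over all cuts separating $v$ from the modes outside $Q$. We show that a sampling set must meet at least
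\begin{equation}\label{eq:count}
\max_v K_v/c_v(Q)
\end{equation}
different multi-indices of the modes in $Q$. Our main result, Theorem \ref{thm:main} in Section \ref{sec:cut}, is that these are the only obstructions, up to a logarithmic factor in each sampling rate. The theorem concerns uniqueness for generic tensors and does not provide an efficient algorithm. Its constant is exponential in the order of the tensor. Neither this dependence nor the logarithm can be removed.

In Section \ref{sec:stable}, we treat real incoherent tensors. The same cut condition gives a restricted isometry on the tangent space, and hence local convergence of the Gauss-Newton method of \cite{DH}. For a single matricization, it gives exact recovery by a convex program. In Section \ref{sec:masks}, we characterize all receiver masks that determine a given tensor, provided that every receiver sees the full rank of each source-receiver pair. Under a rigidity condition on the cores, we also recover the tensor in polynomially many arithmetic operations. Section \ref{sec:seismic} evaluates our bounds for seismic data.

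\section{Notation}
We consider real or complex tensors $\X$ of size $n_1\times\dots\times n_d$, with all $n_t\ge2$. For $Q\subset[d]$, we write $[n]_Q=\prod_{t\in Q}[n_t]$ and $n_Q=\prod_{t\in Q}n_t$, and we set $N=n_{[d]}$. The restriction of a multi-index $i$ to $Q$ is $i_Q$, and $\Omega_Q=\{i_Q:i\in\Omega\}$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. A \emph{grid} is a product $\prod_tG_t$ with $G_t\subset[n_t]$, and its \emph{sides} are the numbers $|G_t|$. For $j\in[n]_Q$, the grid $\{i:i_Q=j\}$ is called a \emph{slab}. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants.

\subsection{Tree formats}
Let $T$ be a tree with at least two nodes, whose edges we call \emph{inner edges}. Each mode $t$ is attached to one node by an \emph{open edge}. We assume that nodes without open edges have degree at least three, so the number of nodes satisfies $|T|\le2d$. We write $E(v)$ for the set of all edges at $v$. Each inner edge $e$ has a rank $k_e\ge1$, and for the open edge of mode $t$ we put $k_e=n_t$.

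The \emph{core} $\B_v$ has one index of size $k_e$ for each $e\in E(v)$, so it has
\[
K_v=\prod_{e\in E(v)}k_e
\]
entries. Contracting the cores along the inner edges gives a tensor $\X=\phi((\B_v)_{v\in T})$. The HT format is the case in which each leaf carries one mode and all other nodes have degree three, the root matrix being absorbed into one of its children. Tucker tensors and tensor trains are also of this form. A tree with two nodes describes a single low-rank matricization.

Each inner edge splits the modes in two and defines a matricization $X^{(e)}$. We let $\HH$ be the set of tensors with $\operatorname{rank}X^{(e)}=k_e$ for all inner edges. We assume that the ranks are \emph{feasible}, i.e., $\HH\neq\emptyset$. This implies that $k_e\le\prod_{e'\in E(u)\setminus e}k_{e'}$ at both ends $u$ of an inner edge $e$. The image of $\phi$ over $\mathbb C$ is the irreducible variety $\HB$ of tensors with ranks at most $k_e$ \cite{Hack}. We write $D=\dim\HB\le\sum_vK_v$. A statement holds for \emph{generic} $\X$ if it holds for all cores outside a proper algebraic subset. In particular, it then holds for almost all real or complex cores.

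For an inner edge $e=uv$, the \emph{interface} $U_{e,v}$ is the matrix with $k_e$ columns obtained by contracting all cores on the side of $u$. Its rows are indexed by the modes on that side. For an open edge, $U_{e,v}$ is the identity. Then
\begin{equation}\label{eq:interface}
\operatorname{vec}\X=\Big(\bigotimes_{e\in E(v)}U_{e,v}\Big)\operatorname{vec}\B_v,\qquad
U_{e,v}=\Big(\bigotimes_{e'\in E(u)\setminus e}U_{e',u}\Big)B_u^{(e)},\qquad
X^{(e)}=U_{e,u}U_{e,v}^T,
\end{equation}
where $B_u^{(e)}$ is $\B_u$ reshaped to have $k_e$ columns. If $\X\in\HH$, all interfaces have full column rank.

\subsection{Acquisition geometries}
\begin{defn}
An \emph{acquisition geometry} is a family $Q_1,\dots,Q_q$ of distinct nonempty subsets of $[d]$, which may overlap. Given positive rates $p=(p_1,\dots,p_q)$, let $I_g\subset[n]_{Q_g}$ contain each element with probability $\min(1,p_g)$, all choices being independent. The associated sampling set is
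\[
\Omega(p)=\{i:\ i_{Q_g}\in I_g\text{ for }g=1,\dots,q\}.
\]
For $A\subset[q]$, we write $Q_A=\bigcup_{g\in A}Q_g$ and $p_A=\prod_{g\in A}p_g$.
\end{defn}
The single group $[d]$ gives independent entries, and a group of $d-1$ modes gives missing fibers. The two groups $\{x_{src},y_{src}\}$ and $\{x_{rec},y_{rec}\}$ give missing sources and receivers. Adding the groups $\{y_{rec}\}$ and $[d]$ also removes whole receiver lines and individual traces.

We say that $\Omega$ \emph{determines} $\X$ if $\X$ is the only $\Y\in\HB$ with $P_\Omega\Y=P_\Omega\X$.

\section{The Min-Cut Law}\label{sec:cut}
In this section, we define the critical densities and prove our main theorem. We first turn the cut condition into a family of grids that determines the tensor. We then compare these grids with the random sampling set, which typically contains none of them.

\subsection{Cuts and critical densities}
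For real numbers $1\le a_t\le n_t$, define
\begin{equation}\label{eq:flow}
f_{e,v}(a)=\begin{cases}a_t& e\text{ the open edge of mode }t,\\
\min\big\{k_e,\ \prod_{e'\in E(u)\setminus e}f_{e',u}(a)\big\}& e=uv\text{ an inner edge},\end{cases}
\qquad F_v(a)=\prod_{e\in E(v)}f_{e,v}(a).
\end{equation}
Give the inner edges weights $k_e$ and the open edges weights $a_t$. Unrolling the recursion shows that $F_v(a)$ is the smallest product of weights over all sets of edges separating $v$ from the free ends of the open edges. We always have $F_v(a)\le K_v$, and feasibility gives equality when $a_t=n_t$ for all $t$.

The following standard fact is the tree case of the max-flow min-cut principle for tensor networks \cite{CFSSM}.

\begin{proposition}\label{prop:rank}
Restrict the rows of $U_{e,v}$ to a grid with sides $a$. The resulting matrix has rank at most $f_{e,v}(a)$, with equality for generic cores.
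\end{proposition}
\begin{proof}
We use induction along (\ref{eq:interface}). The restricted matrix is $MB_u^{(e)}$, where $M$ is a Kronecker product of restricted interfaces and does not involve $\B_u$. Its rank is at most $\min(k_e,\operatorname{rank}M)$, with equality for generic $\B_u$.
\end{proof}

\begin{defn}
For $Q\subset[d]$, let $a^Q_t=1$ for $t\in Q$ and $a^Q_t=n_t$ otherwise. The \emph{cut value} and the \emph{critical density} of $Q$ are
\[
c_v(Q)=F_v(a^Q),\qquad \theta(Q)=\max_{v\in T}\frac{K_v}{n_Q\,c_v(Q)} .
\]
Rates $p\in(0,1]^q$ satisfy the \emph{cut condition} if
\begin{equation}\label{eq:cut}
p_A\ge\theta(Q_A)\qquad\text{for all }A\subset[q].
\end{equation}
\end{defn}
Thus $n_Q\theta(Q)$ is the quantity (\ref{eq:count}), and (\ref{eq:flow}) computes it directly from the ranks.

\begin{thm}\label{thm:main}
Fix a tree, feasible ranks, an acquisition geometry, rates $p\in(0,1]^q$, and $0<\delta<1$.
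\begin{enumerate}
\item If $\Omega$ is any set with $|\Omega_Q|<n_Q\theta(Q)$ for some $Q$, then every $\X\in\HH$ agrees on $\Omega$ with infinitely many other tensors of $\HH$. If $p$ violates (\ref{eq:cut}), then $\Omega(\delta p)$ is such a set with probability at least $1-\delta$.
\item If $p$ satisfies (\ref{eq:cut}) and
\[
L\ge 24\,q\,d\,4^d\log(2dD/\delta),
\]
then, with probability at least $1-\delta$, the set $\Omega(Lp)$ determines a generic $\X\in\HH$.
\end{enumerate}
\end{thm}
The first part holds for each pair $(\X,\Omega)$, so it also applies to designed and adaptive surveys.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
Choose $v$ with $|\Omega_Q|c_v(Q)<K_v$ and fix all cores except $\B_v$. The map $\B_v\mapsto\X$ is linear and injective. By Proposition \ref{prop:rank}, its restriction to one slab has rank at most $c_v(Q)$. Since $\Omega$ is covered by $|\Omega_Q|$ slabs, the map $\B_v\mapsto P_\Omega\X$ has a nonzero kernel. This gives a line of completions through $\X$, and the points of this line near $\X$ lie in $\HH$.

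If $p_A<\theta(Q_A)$, then $A\ne\emptyset$ and $\E|\Omega(\delta p)_{Q_A}|\le\delta n_{Q_A}p_A$. Markov's inequality gives the second claim.
\end{proof}

\subsection{From cuts to grids}
We say that a grid with sides $a$ \emph{resolves} $v$ if $F_v(a)=K_v$, or equivalently if $f_{e,v}(a)=k_e$ for all $e\in E(v)$. The next proof is a leaves-to-root reconstruction of the kind used in interpolation algorithms for tree formats \cite{BGK,Nouy}.

\begin{proposition}\label{prop:design}
For each node $v$, let $G^v$ be any grid that resolves $v$. Then $\bigcup_vG^v$ determines a generic $\X$.
\end{proposition}
\begin{proof}
Choose a root. For any other node $v$, let $e$ be the edge to its parent, and index the rows of $X^{(e)}$ by the modes in the subtree of $v$. Let $\mathcal U_v(\X)$ be the column space of this matrix. For every node $v$, let $\mathcal W_v(\X)$ be the tensor product of the spaces $\mathcal U_w(\X)$ of its children and the spaces $\mathbb C^{n_t}$ of its own modes. For any tensor $\X$, we have $\mathcal U_v(\X)\subset\mathcal W_v(\X)$, and $\X$ lies in the space $\mathcal W_v(\X)$ of the root.

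Let $\Y\in\HB$ agree with $\X$ on all the grids. We show that $\mathcal U_v(\Y)=\mathcal U_v(\X)$, visiting children before their parents. If this holds for the children of $v$, then the columns of $X^{(e)}$ and $Y^{(e)}$ all lie in $\mathcal W_v(\X)$. Write $G^v=R\times R'$ as a set of rows times a set of columns. By Proposition \ref{prop:rank}, each interface at $v$ keeps full column rank on $G^v$. Hence restriction to $R$ is injective on $\mathcal W_v(\X)$, and the columns $R'$ of $X^{(e)}$ have rank $k_e$. By the first fact, the columns $R'$ of $X^{(e)}$ and $Y^{(e)}$ agree in every row. By the second, these columns span both $\mathcal U_v(\X)$ and $\mathcal U_v(\Y)$.

At the root $v$, both tensors lie in $\mathcal W_v(\X)$, on which restriction to $G^v$ is injective. Therefore $\Y=\X$.
\end{proof}

To obtain such grids from (\ref{eq:cut}), we distribute each rate $p_g$ among the modes of $Q_g$. This is an instance of Rado's theorem for polymatroids \cite{McD}, and we include a proof.

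\begin{proposition}\label{prop:flow}
Suppose that (\ref{eq:cut}) holds and fix $v$. There are numbers $\pi_{g,t}\in(0,1]$, for $t\in Q_g$, with $\prod_{t\in Q_g}\pi_{g,t}=p_g$, such that the numbers $a_t=n_t\prod_{g:\,t\in Q_g}\pi_{g,t}$ satisfy $a_t\ge1$ and $F_v(a)=K_v$.
\end{proposition}
\begin{proof}
Let $\psi(Q)=\log(n_Qc_v(Q)/K_v)$. Adding the open edge of $t$ to a cut shows that $c_v(Q)\le n_tc_v(Q\cup t)$, so $\psi$ is nondecreasing. Nondecreasing submodular functions are closed under sums and under taking the minimum with a constant. By (\ref{eq:flow}), $\log c_v(Q)$ is therefore a submodular function of $[d]\setminus Q$, and so $\psi$ is submodular.

Put $w_g=-\log p_g$. Applying (\ref{eq:cut}) to $A=\{g:Q_g\subset Q\}$ gives
\begin{equation}\label{eq:hall}
\sum_{g:\,Q_g\subset Q}w_g\le\psi(Q_A)\le\psi(Q)\qquad\text{for all }Q.
\end{equation}
Consider arrays $y_{g,t}\ge0$, $t\in Q_g$, with $\sum_ty_{g,t}=w_g$, and set $z(Q)=\sum_g\sum_{t\in Q\cap Q_g}y_{g,t}$. Choose $y$ to minimize $\epsilon=\max_Q(z(Q)-\psi(Q))$ and, subject to this, the number of maximizing sets.

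Suppose that $\epsilon>0$. Since $z-\psi$ is supermodular, its maximizers are closed under intersection. Let $Q^*$ be the smallest one. By (\ref{eq:hall}), there are $g$ and $t\in Q^*$ with $y_{g,t}>0$ and $Q_g\not\subset Q^*$. Move a small amount from $y_{g,t}$ to $y_{g,t'}$, where $t'\in Q_g\setminus Q^*$. This decreases $z(Q^*)$. It increases $z$ on no maximizer, because every maximizer contains $t$, and the other sets remain below $\epsilon$. This contradicts the choice of $y$, so $z\le\psi$.

Set $\pi_{g,t}=\exp(-y_{g,t})$. Then $\prod_{t\in Q}a_t\ge K_v/c_v(Q)\ge1$ for all $Q$. Consider a cut in the definition of $F_v(a)$, and let $Q$ be the set of modes whose open edges it contains. Its inner edges separate $v$ from the modes outside $Q$. Its weight is therefore at least $c_v(Q)\prod_{t\in Q}a_t\ge K_v$.
\end{proof}

\subsection{From grids to random sampling}
We now show that the random set captures a fixed share of any submodular measure of the information in the grids. The exchange step below is a simple form of the correlation gap inequality \cite{CCPV}.

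\begin{proposition}\label{prop:share}
Suppose that (\ref{eq:cut}) holds. Let $h$ be a nonnegative, nondecreasing, submodular function on the subsets of $[n]_{[d]}$, with maximum $h_{\max}$. Assume that $h(\bigcup_vG^v)=h_{\max}$ whenever each $G^v$ resolves $v$. Then
\[
\E\,h(\Omega(qp))\ge\gamma\,h_{\max},\qquad\gamma=\frac1{6d\,4^d}.
\]
\end{proposition}
\begin{proof}
Since $h$ is subadditive and $|T|\le2d$, there is a node $v$ such that $h(G)\ge h_{\max}/(2d)$ for every grid $G$ that resolves $v$. Apply Proposition \ref{prop:flow} to this node. Let $J_{g,t}\subset[n_t]$ contain each index with probability $\pi_{g,t}$, all choices being independent, and put
\[
J_g=\prod_{t\in Q_g}J_{g,t},\qquad G=\{i:\ i_{Q_g}\in J_g\text{ for all }g\}.
\]
Then $G$ is a grid whose sides are independent binomial variables with means $a_t\ge1$. Such a variable is at least its mean with probability at least $1/4$. This is the theorem of \cite{GM} when $a_t>1$, and it is immediate when $a_t=1$. Since $F_v$ is nondecreasing, $G$ resolves $v$ with probability at least $4^{-d}$. Thus $\E h(G)\ge3\gamma h_{\max}$.

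We replace the sets $J_g$, one at a time, by independent sets $I_g$ of rate $\min(1,qp_g)$. With the other $q-1$ sets fixed, the value of $h$ is a nonnegative, nondecreasing, submodular function $\tilde h$ of the $g$th set. We claim that
\[
\E\tilde h(J_g)\le(1+1/q)\,\E\tilde h(I_g).
\]
This is clear if $qp_g\ge1$. Otherwise let $\Delta_j=\tilde h(I_g\cup j)-\tilde h(I_g\setminus j)$, which is independent of $J_g$ and of the event $j\in I_g$. Submodularity gives
\[
\tilde h(J_g)\le\tilde h(I_g)+\sum_{j\in J_g}\Delta_j,\qquad\sum_{j\in I_g}\Delta_j\le\tilde h(I_g).
\]
Each $j$ lies in $J_g$ with probability $p_g$ and in $I_g$ with probability $qp_g$, so taking expectations proves the claim. The $q$ replacements cost a factor $(1+1/q)^q\le3$.
\end{proof}

\subsection{Uniqueness}
We apply Proposition \ref{prop:share} first to the dimension of the set of completions, and then to the logarithm of their number. The first stage resembles the sampling of a spanning set of a matroid \cite{Karger}. The second passes from finitely many completions to one at the same cost.

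\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Let $\K$ be the field of rational functions on $\HB$. For a set $S$ of entries, let $\K_S$ be the subfield generated over $\mathbb C$ by these entries. Then $S$ determines a generic tensor if and only if $\K_S=\K$. Indeed, in characteristic zero a generically injective map is birational onto its image. Conversely, a birational $P_S$ is injective on a dense open subset of $\HB$. The image of the complement has dimension less than $D$, so it does not contain $P_S\X$ for generic $\X$.

Define
\[
\Phi_1(S)=\operatorname{trdeg}(\K/\K_S),\qquad\Phi_2(S)=\log_2[\K:\K_S],
\]
the latter when $\Phi_1(S)=0$. Each is either zero or at least one, and $\Phi_1\le D$. To bound $\Phi_2(S)$, choose $D$ entries of $S$ that form a transcendence basis. The degree $[\K:\K_S]$ is at most the finite number of tensors of $\HB$ having given generic values at these entries. The preimage of these tensors under $\phi$ is defined by $D$ equations of degree $|T|$. By B\'ezout's inequality \cite{Heintz}, it has at most $|T|^D$ irreducible components, and $\phi$ is constant on each. Hence $\Phi_2\le D\log_2(2d)\le dD$.

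Let $\Phi$ be either function, fix $S$ in its domain, and set $h(S')=\Phi(S)-\Phi(S\cup S')$. Adding an entry to $S'$ increases $h$ by its transcendence degree over $\K_{S\cup S'}$ in the first case. In the second case, the increase is the logarithm of the degree of its minimal polynomial over that field. Neither quantity increases when $S'$ grows, so $h$ is nondecreasing and submodular. By Proposition \ref{prop:design}, it satisfies the hypothesis of Proposition \ref{prop:share} with $h_{\max}=\Phi(S)$. Therefore
\[
\E\,\Phi(S\cup\Omega(qp))\le(1-\gamma)\,\Phi(S).
\]

Let $\ell=\lceil\gamma^{-1}\log(2dD/\delta)\rceil$. Starting from the empty set, add independent copies of $\Omega(qp)$. By Markov's inequality, $\Phi_1=0$ after $\ell$ copies, except with probability $\delta/2$. Given this, $\Phi_2=0$ after $\ell$ further copies, except with probability $\delta/2$. Taking unions of the sets $I_g$ shows that all $2\ell$ copies can be placed inside one copy of $\Omega(2\ell qp)$. Finally, $2\ell q\le L$.
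\end{proof}

\begin{remark}
The logarithm is necessary. For $n\times n$ matrices of rank one with independent entries, the critical density is $1/n$, while a density of order $(\log n)/n$ is needed to meet every row.

An exponential dependence on $d$ is also necessary. Take a star with $m\ge2$ leaves and all ranks equal to $5$. Let the center carry a mode of size $5^m$, and let each leaf carry modes of sizes $2$ and $3$. Let the only group $Q$ consist of the modes of size $3$, so that $\theta(Q)=(5/6)^m$. Suppose that one slab $j\in[3]^m$ is missing. At each leaf, choose a nonzero vector annihilated by the four rows of the $6\times5$ core that disagree with $j$. Tensor these vectors with a nonzero vector in the central mode and add the result to the central core. This changes the slab $j$ and no other. All slabs are thus needed, and the conclusion of Theorem \ref{thm:main}(2) requires $L\ge(1-\delta)(6/5)^m$.
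\end{remark}

\section{Stability and Convex Recovery}\label{sec:stable}
In this section all tensors are real, and we replace genericity by a quantitative hypothesis. For a random sampling set $\Omega$, we let $\bar p$ be the probability that a given entry is observed. We write $\RR=\bar p^{-1}P_\Omega$ and $\omega_i=\bar p^{-1}1_{i\in\Omega}$.

\subsection{Incoherence}
For $j\in[n]_Q$ and a matrix $M$ whose rows are indexed by some of the modes, let $M[j]$ consist of the rows that agree with $j$ on the modes they share with $Q$.

\begin{defn}
Let $\widehat U_{e,v}$ be an orthonormal basis for the range of $U_{e,v}$. We call $\X\in\HH$ \emph{$\mu$-incoherent} if, for all $v$, $e\in E(v)$, $Q\subset[d]$ and $j\in[n]_Q$,
\[
\|\widehat U_{e,v}[j]\|^2\le\mu\,\frac{k_e}{n_{Q'}\,f_{e,v}(a^Q)},
\]
where $Q'$ is the set of modes of $Q$ that index the rows of $U_{e,v}$.
\end{defn}
The $n_{Q'}$ blocks $\widehat U_{e,v}[j]$ have rank at most $f_{e,v}(a^Q)$ and total squared Frobenius norm $k_e$, so $\mu\ge1$. The case $Q=[d]$ is the usual incoherence of the interfaces \cite{BZ}.

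We need one concentration inequality. It follows by iterating a linear matrix inequality over flattenings, a method due to Haagerup and Pisier and developed in \cite{BLNH}. The proof is in Appendix \ref{app:chaos}. We write $\ee_j$ for standard basis vectors.

\begin{proposition}\label{prop:chaos}
Let $(M_i)_{i\in[n]_{[d]}}$ be matrices of a common size, with at most $N$ rows and $N$ columns, and let $p$ be positive rates. Suppose that
\[
M^{A,A'}:=\sum_iM_i\otimes\ee_{i_{Q_A}}\ee_{i_{Q_{A'}}}^T\quad\text{satisfies}\quad\|M^{A,A'}\|\le b\sqrt{p_Ap_{A'}}\quad\text{for all }A,A'\subset[q].
\]
If $s>0$, $L\ge400q^2s$ and $\Omega=\Omega(Lp)$, then $\|\sum_i(\omega_i-1)M_i\|\le b/6$ with probability at least $1-4^qN^2\exp(-s)$.
\end{proposition}

\subsection{Local stability and the Gauss-Newton method}
\begin{thm}\label{thm:rip}
Let $\X\in\HH$ be real and $\mu$-incoherent, with tangent space $\TT$. Let $\Delta=\max_v|E(v)|$, which is at most $3$ in the HT format. Suppose that $p$ satisfies (\ref{eq:cut}) and that
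\[
L\ge C\,d\,\mu^\Delta q^2\,(q+\log(N/\delta)).
\]
Then, with probability at least $1-\delta$, the set $\Omega=\Omega(Lp)$ satisfies
\begin{equation}\label{eq:rip}
\tfrac56\|\mathbf Z\|_F^2\le\bar p^{-1}\|P_\Omega\mathbf Z\|_F^2\le\tfrac76\|\mathbf Z\|_F^2\qquad\text{for all }\mathbf Z\in\TT.
\end{equation}
On this event, the Gauss-Newton iteration of \cite{DH} for the HT format, with step length $1/\bar p$, at least halves the error at each step when started sufficiently near $\X$.
\end{thm}
\begin{proof}
The space $\TT$ is the sum of the ranges $\TT_v$ of $\bigotimes_{e\in E(v)}U_{e,v}$. Choose a root and use the notation of Proposition \ref{prop:design}. For a non-root node with parent edge $e$, let $\TT_v'$ consist of the tensors in $\TT_v$ whose matricization at $e$ has columns orthogonal to $\mathcal U_v(\X)$. At the root, let $\TT'_v=\TT_v$. The orthogonal complement of $\TT_v'$ in $\TT_v$ lies in the space of the parent, so the spaces $\TT'_v$ span $\TT$. If $w$ is outside the subtree of $v$, the matricizations at $e$ of tensors in $\TT_w$ have columns in $\mathcal U_v(\X)$. Hence the spaces $\TT'_v$ are mutually orthogonal, and $P_\TT\preceq\sum_vP_{\TT_v}$.

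Let $P_j$ be the projection onto the slab of $j$. Multiplying the incoherence bounds over $E(v)$ gives
\[
\nu(Q):=\max_{j\in[n]_Q}\|P_jP_\TT\|^2\le\sum_v\mu^\Delta\frac{K_v}{n_Qc_v(Q)}\le2d\mu^\Delta\theta(Q).
\]
Put $\tau_i=P_\TT\ee_i$ and $M_i=\tau_i\tau_i^T$. Then $M^{A,A'}=W_AW_{A'}^T$, where $W_A$ has the columns $\tau_i\otimes\ee_{i_{Q_A}}$. The matrix $W_AW_A^T$ is block diagonal with blocks $P_\TT P_jP_\TT$, so
\begin{equation}\label{eq:nu}
\|M^{A,A'}\|\le\sqrt{\nu(Q_A)\nu(Q_{A'})}.
\end{equation}
Since $\nu(\emptyset)=1$, Proposition \ref{prop:chaos} applies with $b=1$ and the rates $2d\mu^\Delta p$. It gives $\|P_\TT(\RR-I)P_\TT\|\le1/6$, which is (\ref{eq:rip}).

The method of \cite{DH} uses $D\phi^*D\phi$ as its Hessian, and $D\phi(D\phi^*D\phi)^{-1}D\phi^*$ is the orthogonal projector onto the current tangent space. One step therefore maps $\Y$ to $\Y-P_\TT\RR(\Y-\X)+O(\|\Y-\X\|_F^2)$. As $\Y-\X$ lies in $\TT$ up to second order, the error is multiplied by at most $1/6+O(\|\Y-\X\|_F)$.
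\end{proof}

\subsection{Nuclear norm minimization}
Let $X=U\Sigma V^T$ be the compact SVD of any matricization of a real tensor $\X\neq0$, and set
\[
\alpha(Q)=\max_{j\in[n]_Q}\|U[j]\|^2,\qquad\beta(Q)=\max_{j\in[n]_Q}\|V[j]\|^2.
\]
\begin{thm}\label{thm:nuc}
Suppose that positive rates $p$ satisfy $p_A\ge\max(\alpha(Q_A),\beta(Q_A))$ for all $A\subset[q]$, and let
\[
L\ge Cq^2(q+\log(N/\delta))\log N.
\]
With probability at least $1-\delta$, $X$ is the unique matrix of least nuclear norm that agrees with $X$ on $\Omega(Lp)$. In particular, if $T$ has two nodes, $\X$ is $\mu$-incoherent and $p$ satisfies (\ref{eq:cut}), then this conclusion holds for $\Omega(\mu Lp)$.
\end{thm}
\begin{proof}
The last claim follows from the first, since $\max(\alpha,\beta)\le\mu\theta$ for a tree with two nodes. For the first, we use the golfing scheme of Gross \cite{Gross}, with a norm that extends the weighted entry, row and column norms of Chen \cite{Chen} to all slabs. Let $Z\langle j\rangle$ be the submatrix of $Z$ on the slab of $j$, and define
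\[
\|Z\|_\circ=\max_{Q\subset[d]}\ \max_{j\in[n]_Q}\frac{\|Z\langle j\rangle\|}{\sqrt{\alpha(Q)\beta(Q)}}.
\]
Then $\|Z\|\le\|Z\|_\circ$ and $\|UV^T\|_\circ\le1$. In this proof, $\TT$ is the tangent space at $X$ to the matrices of fixed rank.

\emph{One batch.} Let $s=C'(q+\log(N/\delta))$ for a large absolute constant $C'$, and let $\RR$ correspond to $\Omega(800q^2sp)$. Fix $Z$ with $\|Z\|_\circ\le1$ and put $W=(\RR-I)Z$. We claim that, for all $Q$ and $j\in[n]_Q$,
\begin{equation}\label{eq:batch}
\|W\|\le\tfrac16,\qquad\|(WV)[j]\|\le\tfrac16\sqrt{\alpha(Q)},\qquad\|(W^TU)[j]\|\le\tfrac16\sqrt{\beta(Q)},
\end{equation}
where each inequality fails with probability at most $4^qN^2\exp(-s)$.

Write $i=(x,y)$ for the row and column of an entry. For the first inequality, take $M_i=Z_{xy}\ee_x\ee_y^T$. After zero rows and columns are deleted, $M^{A,A'}$ has the entry $Z_{xy}$ in row $(x,y_{Q_A})$ and column $(y,x_{Q_{A'}})$. It is block diagonal, and its blocks are the submatrices of $Z$ on which $x_{Q_{A'}}$ and $y_{Q_A}$ are fixed. Its norm is thus at most $\sqrt{\alpha(Q_{A'})\beta(Q_A)}$, and Proposition \ref{prop:chaos} applies with $b=1$.

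For the second inequality, let $Z'$ be $Z$ with the rows that disagree with $j$ set to zero, and take $M_i=Z'_{xy}\ee_x\ee_y^TV$. Now $M^{A,A'}$ is a product of two matrices. The first is the preceding flattening for $Z'$, whose norm is at most $\sqrt{\alpha(Q)\beta(Q_A)}$. The second has the entry $V_{yc}$ in row $(y,\xi)$ and column $(c,y_{Q_{A'}},\xi)$. It is block diagonal with blocks $V[j']$, $j'\in[n]_{Q_{A'}}$, so its norm is $\sqrt{\beta(Q_{A'})}$. Proposition \ref{prop:chaos} applies with $b=\sqrt{\alpha(Q)}$. The third inequality is symmetric.

Since $P_\TT W=UU^TW+WVV^T-UU^TWVV^T$, the bounds (\ref{eq:batch}) imply that $\|P_\TT W\|_\circ\le1/2$.

\emph{The certificate.} Place $\ell=\lceil\log_2(3N)\rceil$ independent batches inside $\Omega=\Omega(Lp)$, with operators $\RR_1,\dots,\RR_\ell$. Set
\[
Z_0=UV^T,\qquad Z_l=-P_\TT(\RR_l-I)Z_{l-1},\qquad Y=\sum_{l=1}^\ell\RR_lZ_{l-1}.
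\]
Each $Z_{l-1}$ is independent of $\RR_l$. There are at most $3N^2$ inequalities in (\ref{eq:batch}) for each batch, so with probability at least $1-\delta/2$ they all hold. Then $Y$ is supported on $\Omega$, and
\[
\|UV^T-P_\TT Y\|_F=\|Z_\ell\|_F\le2^{-\ell}\sqrt N,\qquad\|P_{\TT^\perp}Y\|\le\tfrac16\sum_{l\ge1}2^{1-l}=\tfrac13 .
\]

For the present tangent space we have $\nu\le\alpha+\beta$. By (\ref{eq:nu}) and Proposition \ref{prop:chaos} with the rates $2p$, the first batch satisfies (\ref{eq:rip}) with probability at least $1-\delta/2$. Its sampling probability is at least $p_A\ge\alpha(Q_A)\ge1/N$, where $A$ is the set of groups that it samples at a rate below one.

Let $H\ne0$ vanish on $\Omega$. Then (\ref{eq:rip}) gives $\|P_\TT H\|_F\le\sqrt{2N}\|P_{\TT^\perp}H\|_*$, so $P_{\TT^\perp}H\ne0$. The subgradient inequality and $\langle Y,H\rangle=0$ now give
\[
\|X+H\|_*-\|X\|_*\ge\langle UV^T-Y,H\rangle+\|P_{\TT^\perp}H\|_*\ge\Big(1-\frac13-\frac{\sqrt2}{3}\Big)\|P_{\TT^\perp}H\|_*>0.\qedhere
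\]
\end{proof}

\section{Arbitrary Receiver Masks}\label{sec:masks}
When there are enough sources, we can give an exact answer for every mask and every tensor. We work over $\mathbb C$, as is natural for frequency slices.

\subsection{Reduction to rank one}
Suppose that the modes form $m\ge2$ pairs. In this section, pair $t$ consists of a source mode of size $s_t$ and a receiver mode of size $n_t$. For a receiver $j\in\prod_t[n_t]$, the \emph{gather} $\X[j]$ is the $s_1\times\dots\times s_m$ tensor recorded at $j$. We observe the gathers indexed by a nonempty set $I$. Equivalently, we observe some columns of an operator on a tensor product space.

Let the \emph{pair rank} $r_t$ be the rank of the matricization of $\X\neq0$ that separates pair $t$ from the others. The Tucker decomposition over the pairs reads
\[
\X[j]=\big(U_1[j_1]\otimes\dots\otimes U_m[j_m]\big)\C,\qquad U_t[a]\in\mathbb C^{s_t\times r_t},
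\]
where $\C$ has full multilinear rank.

\begin{defn}
The tensor $\X$ is \emph{saturated} if every gather has multilinear rank $(r_1,\dots,r_m)$, i.e., if every block $U_t[a]$ has full column rank.

Let $\chi(j)=\sum_t\ee_{t,j_t}\in\mathbb Z^{n_1+\dots+n_m}$. Let $\Lambda_I$ be the lattice generated by the differences $\chi(j)-\chi(j')$ with $j,j'\in I$, and let $\Lambda$ be this lattice for the set of all receivers. The mask $I$ is \emph{spanning} if $\Lambda_I=\Lambda$.
\end{defn}
Generic factors $U_t$ give a saturated tensor whenever $r_t\le s_t$ for all $t$, whatever the core $\C$. Spanning is the condition for unique completion of a complex rank-one tensor without zero entries \cite{KKKR}. It can be tested in polynomial time by a Hermite normal form \cite{KB}. The coordinate lines through one receiver form a spanning mask of the smallest possible size, $1+\sum_t(n_t-1)$.

\begin{thm}\label{thm:masks}
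Let $\X$ be any saturated tensor. If $I$ is spanning, then $\X$ is the only tensor with pair ranks at most $(r_1,\dots,r_m)$ and gathers $\X[j]$, $j\in I$. If $I$ is not spanning, then a different tensor has these gathers and the same rank as $\X$ in every matricization.
\end{thm}
For $m=2$, this is the familiar completion from overlapping blocks of full rank (see \cite{SD}). For $m\ge3$, the difficulty is that $\C$ may have a large noncommutative symmetry group. The commutator argument that handles it is known from the theory of subdirect products \cite{BM}, and a similar idea is used for three-player XOR games in \cite{BWH}.

\begin{proof}
Fix $j^0\in I$. If $I$ is not spanning, there is a homomorphism $\xi:\Lambda\to\mathbb C^\times$ that is trivial on $\Lambda_I$ but not on $\Lambda$. Extend it to $\mathbb Z^{n_1+\dots+n_m}$, and multiply each gather $\X[j]$ by $\xi(\chi(j)-\chi(j^0))$. This is an invertible diagonal scaling of the receiver modes. It preserves all ranks and all observed gathers, but it changes $\X$.

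Now let $I$ be spanning. For $t\ne u$, the bipartite graph on $[n_t]\sqcup[n_u]$ with edges $(j_t,j_u)$, $j\in I$, is connected. Indeed, for a component $S$, the function $1_S(j_t)-1_S(j_u)$ is linear in $\chi(j)$ and vanishes on $I$. It therefore vanishes for all $j$, and $S$ is the whole graph.

Let $\Y[j]=(\bigotimes_tU'_t[j_t])\C'$ be a completion, with $U'_t[a]\in\mathbb C^{s_t\times r_t}$. Every index $a\in[n_t]$ occurs in some observed gather. Comparing column spaces in that gather gives $U'_t[a]=U_t[a]g_t(a)$ with $g_t(a)\in GL(r_t)$. After a change of basis in $\C'$, we may assume that $g_t(j_t^0)=I$ for all $t$. The gather $j^0$ then gives $\C'=\C$, and every tuple
\[
g(j)=(g_1(j_1),\dots,g_m(j_m)),\qquad j\in I,
\]
fixes $\C$.

Let $\mathcal G_t$ be the group generated by the matrices $g_t(a)$. Let $\Gamma$ be the subgroup of $\mathcal G=\prod_t\mathcal G_t$ generated by the tuples $g(j)$, $j\in I$. Since $\Gamma$ fixes $\C$ and $\C$ has full multilinear rank,
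\begin{equation}\label{eq:trivial}
\Gamma\cap\mathcal G_t=\{1\}\qquad\text{for all }t.
\end{equation}

For $u\ne t$, every element of $\mathcal G_t$ is the $t$th component of an element of $\Gamma$ whose $u$th component is trivial. To see this, note that such components form a subgroup, which contains $g_t(j_t)g_t(j'_t)^{-1}$ whenever $j,j'\in I$ and $j_u=j'_u$. Multiplying along a path from $a$ to $j_t^0$ in the bipartite graph shows that it contains $g_t(a)$.

Take any $m-1$ elements of $\mathcal G_t$, one for each $u\ne t$, and lift them to $\Gamma$ in this way. The iterated commutator of the lifts is trivial in every component $u\ne t$. By (\ref{eq:trivial}), it is also trivial in component $t$. Thus each $\mathcal G_t$ is nilpotent, and so is $\mathcal G$.

The assignment $\ee_{t,a}\mapsto g_t(a)$ defines a homomorphism to $\mathcal G/[\mathcal G,\mathcal G]$. It maps $\Lambda$ onto this group and $\Lambda_I$ onto the image of $\Gamma$. Since $\Lambda_I=\Lambda$, we obtain $\Gamma[\mathcal G,\mathcal G]=\mathcal G$. In a nilpotent group, this forces $\Gamma=\mathcal G$. By (\ref{eq:trivial}), every $\mathcal G_t$ is trivial, so $\Y=\X$.
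\end{proof}

\begin{corollary}
Fix $m\ge3$ and $\epsilon\in(0,1)$, and let $n_1=\dots=n_m=n\to\infty$. With probability tending to one, a uniformly random set of $\lceil(1+\epsilon)n\log n\rceil$ receivers determines all saturated tensors simultaneously in the sense of Theorem \ref{thm:masks}, whatever their ranks. A set of $\lfloor(1-\epsilon)n\log n\rfloor$ uniformly random receivers determines none, with probability tending to one.
\end{corollary}
\begin{proof}
By \cite[Theorem 1.1]{HT}, the first number of uniform entries determines a generic complex rank-one tensor of order $m$ with probability tending to one. Such a mask is spanning, by the scaling argument above. With the second number, the coupon collector bound shows that some index is missed with probability tending to one.
\end{proof}

\subsection{An algorithm}
Let $m\ge3$, and consider an HT tree whose leaves are the $m$ pairs. We call a three-way core $\B$ \emph{rigid} if, for any two of its modes $b\neq b'$, the equation $M\times_b\B=M'\times_{b'}\B$ forces $M$ and $M'$ to be multiples of the identity. Here $\times_b$ denotes multiplication in mode $b$. This property is Zariski open and independent of the bases. It holds generically for $k\times k\times k$ cores with $k\ge3$. For each choice of $b,b'$, an example is a core whose slices include the identity, a diagonal matrix with distinct entries, and the matrix of ones.

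\begin{proposition}
Suppose that $\X\in\HH$ is saturated, its inner cores are rigid, and $I$ is spanning. Given the observed gathers, as arrays or in the tree format, one can compute the cores of $\X$ with a number of exact arithmetic operations polynomial in the size of the input.
\end{proposition}
\begin{proof}
For each $t$ and $a$, read a basis $E_t[a]$ for the range of $U_t[a]$ from an observed gather. Then $U_t[a]=E_t[a]h_t(a)$ for unknown invertible matrices $h_t(a)$, and we may assume that $h_t(j_t^0)=I$. In these bases, gather $j$ is $\C^j=(\bigotimes_th_t(j_t))\C$. In particular, $\C=\C^{j^0}$ is known.

Compute cores $\B_v^j$ of a minimal tree decomposition of each $\C^j$, $j\in I$. Such decompositions are unique up to changes of basis on the edges \cite{UV}. For $j,j'\in I$, we therefore have
\[
\B_v^{j'}=\Big(\bigotimes_{e\in E(v)}M_{e,v}\Big)\B_v^j,
\]
where $M_{e,v}=M_{e,w}^{-T}$ on an edge between inner nodes $v,w$, and $M_{e,v}=h_t(j'_t)h_t(j_t)^{-1}$ on the edge to leaf $t$.

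Suppose that $j_u=j'_u$, so that the matrix on the edge to leaf $u$ is the identity. If one matrix $M_{e,v}$ at a node is known up to a scalar, solve the linear system
\[
(M_{e,v}\otimes M\otimes I)\B_v^j=(I\otimes I\otimes M')\B_v^{j'}
\]
for $(M,M')$. By rigidity, its solutions form a line, and any nonzero solution gives the other two matrices, as $M$ and $(M')^{-1}$, up to scalars. Moving through the tree from leaf $u$, we obtain every $h_t(j'_t)h_t(j_t)^{-1}$ up to a scalar. Multiplying along paths in the connected bipartite graphs then gives matrices $\tilde h_t(a)=\zeta_t(a)h_t(a)$, with unknown nonzero scalars $\zeta_t(a)$ and $\zeta_t(j^0_t)=1$.

Comparing $(\bigotimes_t\tilde h_t(j_t))\C$ with $\C^j$, which can be done in the tree format, gives $\prod_t\zeta_t(j_t)$ for each $j\in I$. Since $I$ is spanning, $\ee_{t,a}-\ee_{t,j^0_t}$ is an integer combination of the vectors $\chi(j)-\chi(j^0)$, $j\in I$. Coefficients of polynomial bit length can be found in polynomial time \cite{KB}. Each $\zeta_t(a)$ is thus a Laurent monomial in known numbers, which we evaluate by repeated squaring. This determines all blocks $U_t[a]$, and the inner cores are those of $\C^{j^0}$.
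\end{proof}

\section{Seismic examples}\label{sec:seismic}
Consider a frequency slice with four modes of size $n$, leaf ranks $k\le n$, and middle rank $r\le k^2$. We compare the \emph{paired} tree $(x_{src},x_{rec})\,|\,(y_{src},y_{rec})$ of \cite{DH} with the \emph{canonical} tree $(x_{src},y_{src})\,|\,(x_{rec},y_{rec})$. The two manifolds have the same dimension.

\subsection{Missing sources and receivers}
Let $Q$ be the two receiver modes. The recursion (\ref{eq:flow}) gives the following values of $K_v/c_v(Q)$.
\begin{center}
\begin{tabular}{l|c|c|c}
Tree & Source leaves & Receiver leaves & Inner nodes\\ \hline
Paired & $k/\min(k,r)$ & $n$ & $\max(k,r)$\\
Canonical & $1$ & $nk/\min(k,r)$ & $r$ and $k^2$
\end{tabular}
\end{center}
The source modes are symmetric, and for $Q=[4]$ the largest value is $\max(nk,k^2r)$ in both trees. Let $m_{src}$ and $m_{rec}$ be the expected numbers of sources and receivers. The cut condition becomes
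\begin{align*}
\text{paired:}\qquad&m_{src},\,m_{rec}\ge\max(n,r),\qquad m_{src}\,m_{rec}\ge k^2r,\\
\text{canonical:}\qquad&m_{src},\,m_{rec}\ge\max\big(k^2,\ nk/\min(k,r)\big).
\end{align*}
By Theorem \ref{thm:main}, these conditions are necessary, and they are sufficient for generic data after oversampling sources and receivers by $O(\log(n/\delta))$.

Suppose that $k$ is a fixed fraction of $n$ and that $r\le n$. The canonical tree then needs a fixed fraction of all $n^2$ receivers, even if every source is fired. The paired tree needs $n$ receivers, up to a logarithm, when every source is fired. If sources and receivers are subsampled equally, it needs about $n\sqrt r$ of each. Its advantage is therefore present even when both trees have the same ranks.

In this regime, a convex program attains the same counts up to polylogarithmic factors. If the paired matricization is real and $\mu$-incoherent as a two-node format, Theorem \ref{thm:nuc} gives exact recovery with an expected number
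\[
O\big(\mu\,n\sqrt r\,\log^2(n/\delta)\big)
\]
of sources and of receivers.

\subsection{BG Compass parameters}
For the 4.86 Hz experiment of \cite{DH}, the sizes are $n_{src}=68$ and $n_{rec}=201$. The reported ranks are $68$ at a source leaf, $120$ at a receiver leaf, and $150$ in the middle, and we use them in both directions. Suppose that all sources are fired.

In the paired tree, Theorem \ref{thm:main}(1) requires $\lceil120\cdot150/68\rceil=265$ of the $40{,}401$ receivers. The constant in Theorem \ref{thm:main}(2) is too large to be informative at this size, but Proposition \ref{prop:design} applies directly. Receiver grids with sides $201\times1$, $1\times201$, $120\times3$ and $3\times120$ resolve all nodes. Thus at most $1{,}122$ receivers, or $2.8\%$, determine a generic tensor of these ranks.

In the canonical tree with the same leaf ranks, at least $120^2=14{,}400$ receivers, or $35.6\%$, are necessary for every middle rank. No tensor in that format is determined when $75\%$ or $90\%$ of the receivers are missing.

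\section{Conclusions and discussion}
We have shown that, for tensors of fixed order, minimum cuts in the dimension tree determine the sampling rates for unique completion of generic HT tensors, up to one logarithmic factor in each rate. The criterion covers any combination of independently missing sources, receivers, lines and traces. It can be evaluated from the ranks before a survey is carried out.

Several questions remain open. All of our results assume exactly low rank. For general trees, we do not know whether the min-cut rates can be attained in polynomial time, and we have not quantified the neighborhood in which the Gauss-Newton method converges. It would also be useful to have a version of Theorem \ref{thm:masks} with explicit error bounds for noisy gathers.

\appendix
\section{Proof of Proposition \ref{prop:chaos}}\label{app:chaos}
\begin{proof}
Discard the groups with $Lp_g\ge1$, since they remove no entries, and renumber the others. Let $\omega_{g,j}=1_{j\in I_g}/(Lp_g)$ and $\lambda_g=\sqrt{2s/(Lp_g)}$.

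We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} in the following form. Let $S$ be a sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, and let $\sigma^2=\max(\|\E SS^T\|,\|\E S^TS\|)$. Then $\|S\|\le\sqrt{2s}\,\sigma+2sR/3$, except with probability $(d_1+d_2)\exp(-s)$. For fixed matrices $H_j$, this gives
\begin{equation}\label{eq:bern}
\Big\|\sum_j(\omega_{g,j}-1)H_j\Big\|\le\lambda_g\Big\|\sum_jH_j\otimes\ee_j\Big\|+\lambda_g\Big\|\sum_jH_j\otimes\ee_j^T\Big\|+\lambda_g^2\Big\|\sum_jH_j\otimes\ee_j\ee_j^T\Big\|,
\end{equation}
because the three norms on the right are $\|\sum H_j^TH_j\|^{1/2}$, $\|\sum H_jH_j^T\|^{1/2}$ and $\max_j\|H_j\|$.

For sets $A,A'$ of groups with indices larger than $g$, define $M_g^{A,A'}$ like $M^{A,A'}$, but with $M_i$ multiplied by the weights of the first $g$ groups. Condition on $I_1,\dots,I_{g-1}$, and apply (\ref{eq:bern}) with $H_j$ the part of $M_{g-1}^{A,A'}$ for which $i_{Q_g}=j$. The vectors $\ee_{i_{Q_A}}\otimes\ee_{i_{Q_g}}$ can be identified isometrically with $\ee_{i_{Q_{A\cup g}}}$, so
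\[
\|M_g^{A,A'}-M_{g-1}^{A,A'}\|\le\lambda_g\|M_{g-1}^{A\cup g,A'}\|+\lambda_g\|M_{g-1}^{A,A'\cup g}\|+\lambda_g^2\|M_{g-1}^{A\cup g,A'\cup g}\|.
\]
There are at most $4^q/3$ such inequalities, and each fails with probability at most $2N^2\exp(-s)$. Suppose that they all hold, and write $\lambda_J=\prod_{g\in J}\lambda_g$. Induction on $g$ gives
\[
\|M_g^{A,A'}-M^{A,A'}\|\le\sum_{\substack{J,J'\subset[g]\\ J\cup J'\ne\emptyset}}\lambda_J\lambda_{J'}\|M^{A\cup J,A'\cup J'}\|.
\]
Take $g$ to be the last group and $A=A'=\emptyset$. Since $\lambda_g\sqrt{p_g}=\sqrt{2s/L}$, we obtain
\[
\Big\|\sum_i(\omega_i-1)M_i\Big\|\le b\Big[\big(1+\sqrt{2s/L}\big)^{2q}-1\Big]\le b\big[\exp(\sqrt2/10)-1\big]\le b/6.\qedhere
\]
\end{proof}

\end{document}
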